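# Uniform Calibration of Gaussian Distillation Takes Four More Latent Factors than the Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian distillation compresses a deep ensemble into a Gaussian process with $q$ latent factors. Its EM algorithm infers the factors anew from each mini-batch of $b$ design points, so the batch size changes the estimator itself. We ask how large $q$ must be, given $b$, for the student to retain the uncertainty of an arbitrary ensemble. We standardize the teachers' predictions by the student and measure the squared distance of their second moment from the identity.

For every $b\ge2$, this error is bounded over all ensembles and all second-order stationary points if and only if $q\ge b+4$. Below the threshold, it is unbounded even at global optima. When $b\to\infty$ and $q-b\gg\sqrt b$, its worst-case value is $(1+o(1))\,b^2/(q-b)$. If also $q\gg b$, no other way of fitting the student's covariance has an asymptotically smaller worst case. The upper bounds do not involve the number of design points or the rank and conditioning of the teacher covariance. We also prove an oracle inequality for network students with any number of classes.

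## 1 Introduction

A deep ensemble expresses uncertainty through the disagreement of its members [2], and a compressed model should retain that disagreement. Park, Lee, Shin, Ohn and Kim [1] propose *Gaussian distillation* for this purpose. They regard the teachers as draws from a deep latent factor (DLF) model, a Gaussian process whose mean and $q$ factor loadings are the outputs of a small network.

The theory in [1] concerns the maximum likelihood estimator (MLE), but the training procedure computes something else. Algorithm 1 of [1] forms mini-batches of *design points*, which are the coordinates of a Gaussian observation. Its E-step then estimates each teacher's latent vector from the current batch alone. The same teacher may therefore be explained by different latent vectors on different batches.

This ties together two quantities that would normally be tuned separately, the latent dimension $q$ and the batch size $b$. We study the following question.

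> For which pairs $(b,q)$ does every local optimum of this procedure preserve the teachers' uncertainty, whatever the teachers are?

The objective is nonconvex, and the teacher covariance may have rank far above $q$ with eigenvalues on many scales. Nevertheless, the question has an exact answer. We make four contributions.

- The calibration error of second-order stationary points is uniformly bounded exactly when $q\ge b+4$ (Theorem 3.1).
- Its worst-case value is asymptotic to $b^2/(q-b)$ when $b\to\infty$ and $q-b\gg\sqrt b$ (Theorem 3.2).
- For $q\gg b\gg1$, an arbitrary second-order stationary point has the same worst-case error as the best student covariance, including the leading constant (Theorem 3.3).
- An oracle inequality holds for any network with a linear output layer, and it covers the multivariate DLF model used for classification (Theorem 4.1).

All proofs are in Appendix A.

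## 2 Preliminaries

### 2.1 Gaussian distillation with mini-batches

Let $f_1,\dots,f_n\in\mathbb R^m$ be the predictions of $n$ teachers at $m$ design points. They are arbitrary vectors. Write $\bar f$ for their mean, and put
$$S^\mu=\frac1n\sum_{i=1}^n(f_i-\mu)(f_i-\mu)^\top,\qquad S=S^{\bar f}.$$
On the design points, the noisy DLF model is $\mathcal N(\mu,\Sigma)$ with
$$\Sigma=\Phi\Phi^\top+\sigma^2I,\qquad \Phi\in\mathbb R^{m\times q}.$$
In Section 3 the entries of $\theta=(\mu,\Phi,\sigma)$ are free parameters. Section 4 treats networks of limited capacity.

Let $B$ be a uniformly random $b$-subset of $[m]=\{1,\dots,m\}$. A subscript $B$ denotes restriction to these points. By Fisher's identity, the gradient of the EM surrogate at the current parameter is the gradient of the marginal log-likelihood of the current batch. Up to the scale of its step size, Algorithm 1 of [1] is therefore a stochastic gradient method for
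$$F(\theta)=\mathbb E\big[\log\det\Sigma_B+\operatorname{tr}(\Sigma_B^{-1}S^\mu_B)\big].\tag{1}$$
This is a negative composite log-likelihood [4]. Its domain is the open set on which every $\Sigma_B$ is positive definite, and we allow $\sigma=0$.

We call a point **stable** if the gradient vanishes there and the Hessian is positive semidefinite. Every local minimizer is stable. The dependence of $F$ on $\mu$ is a positive definite quadratic form in $\mu-\bar f$, so every stable point has $\mu=\bar f$.

If every $S_B$ is positive definite, as is generic when $n>b$, then a global minimizer exists. Indeed, each term of (1) is then bounded below and has compact sublevel sets as a function of $\Sigma_B\succ0$.

### 2.2 Calibration error

The student standardizes teacher $i$ on a batch as $\Sigma_B^{-1/2}(f_i-\mu)_B$. These vectors have second moment
$$M_B=\Sigma_B^{-1/2}S_B^\mu\Sigma_B^{-1/2},$$
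which is the identity for a perfect student. The **calibration error** is
$$\mathcal E(\theta)=\mathbb E\|M_B-I\|_F^2 .$$

It controls the relative error of the pointwise variances. The ratio $S^\mu_{kk}/\Sigma_{kk}$ is a Rayleigh quotient of $M_B$ for each $k\in B$, so
$$\frac1m\sum_{k=1}^m\Big(\frac{S^\mu_{kk}}{\Sigma_{kk}}-1\Big)^2\le\mathcal E(\theta).\tag{2}$$
It also controls the Hellinger distance used in [1]. If $\mu=\bar f$ and $M_B$ has eigenvalues $\lambda_k$, the squared distance between $\mathcal N(\bar f_B,S_B)$ and $\mathcal N(\bar f_B,\Sigma_B)$ is
$$2-2\prod_k\Big(\frac{2\sqrt{\lambda_k}}{1+\lambda_k}\Big)^{1/2}\le2\|M_B-I\|_F^2 .$$

Our object of study is
$$\mathcal E^*(b,q)=\sup\{\mathcal E(\theta):\ m\ge b,\ n\ge1,\ f_1,\dots,f_n\in\mathbb R^m,\ \theta\text{ stable for }F\}.$$

### 2.3 Review of related guarantees

**Gaussian likelihoods.** For $b=m$, minimizing (1) is probabilistic PCA, whose stationary points were found by Tipping and Bishop [3]. Wang et al. [6] study the landscape of a heteroscedastic version. The spectral description in [3] is unavailable for $b<m$. Chen et al. [5] analyze mini-batches of inputs for a well-specified Gaussian process. Their kernel is known up to variance parameters, and their errors vanish as the batch grows. Here the kernel itself is learned and the model may be badly misspecified.

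**Overparameterized factorizations.** Extra columns remove spurious local minima in several low-rank problems [7, 8, 9]. These results compare the search rank with the rank of a target matrix, and those of [7, 8] also involve a condition number.

The closest result in spirit is the inequality of Mei, Misiakiewicz, Montanari and Oliveira [10]. For a linear objective over correlation matrices, they show that every rank-$q$ local maximum is optimal up to $1/(q-1)$ times the range of the objective. We borrow their device of averaging the second-order condition over a Gaussian direction built from the target. Our objective is nonconvex even in $\Sigma$, and its range and curvature are unbounded. The resulting remainder involves the unknown error itself, and controlling it is what produces the threshold.

**Random submatrices.** Chatterjee and Ledoux [11] combine eigenvalue interlacing with a spectral gap to study random principal submatrices. Lemma A.2 uses their idea and adds a trimming step to handle unbounded eigenvalues.

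## 3 Main Results

### 3.1 The threshold

**Theorem 3.1.** *Let $b\ge2$ and $q\ge1$. Then*
$$\mathcal E^*(b,q)<\infty\quad\Longleftrightarrow\quad q\ge b+4 .$$
*If $q\ge b+4$, then $\mathcal E^*(b,q)\le(5b)^{4b}$. If $q\le b+3$, there are ensembles with $S\succ0$ for which a global minimizer of $F$ has arbitrarily large calibration error.*

Below the threshold, no initialization can guarantee calibration by finding a better optimum, since the best optimum already fails.

The number four enters the two halves of the proof differently. In the upper bound, the second-order condition costs $b+2$ columns, plus one for each direction in which a batch is severely miscalibrated. The Kruskal–Katona theorem shows that, to leading order, there is only one such direction. In the lower bound, conditioning on $b-2$ design points places the other loadings in a projective space of dimension $q-b+1$. The error then contains an inverse fourth power of distances, whose average diverges in dimension at most four.

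### 3.2 Size of the error

The constant in Theorem 3.1 is large, but much smaller bounds hold slightly above the threshold.

**Theorem 3.2.** *Let $b\ge2$.*

1. *If $q>2b+2$, then $\displaystyle \mathcal E^*(b,q)\le\frac{b(b+1)}{q-2b-2}$.*
2. *If $q>b+2+9\sqrt b$, then $\displaystyle \mathcal E^*(b,q)\le\frac{b(b+1)}{\big(\sqrt{q-b-2}-3b^{1/4}\big)^2}$.*
3. *If $d=q-b\ge4$, then $\displaystyle \mathcal E^*(b,q)\ge(1-\eta_d)_+^2\,\frac{b(b-1)}{d+3}$, where $\displaystyle\eta_d=\sqrt{\frac8{d-1}}+\frac9{d-1}$. This remains true if only global minimizers are considered.*

*Consequently, if $b\to\infty$ and $(q-b)/\sqrt b\to\infty$, then*
$$\mathcal E^*(b,q)=(1+o(1))\,\frac{b^2}{q-b}.$$

One might hope to do better with a different training objective. When $q\gg b$, the next theorem leaves little room for that.

**Theorem 3.3.** *Let $b\ge2$, $q\ge1$ and $\varepsilon>0$. There is an ensemble for which every student with $q$ factors and $\mu=\bar f$ satisfies*
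$$\mathcal E(\theta)\ge\frac{b(b-1)}{(\sqrt q+\sqrt{2b})^2}-\varepsilon .$$

For $q\ge4b+4$, this lower bound and Theorem 3.2(1) differ by a factor of at most 18. Their ratio tends to one when $b\to\infty$ and $q/b\to\infty$.

### 3.3 Comparison with other estimators

**Comparison with the MLE.** The full-batch MLE has no uniform guarantee for any fixed $q$. Take $S=\operatorname{diag}(a,a^2,\dots,a^m)$. By [3], the MLE fits the $q$ largest variances exactly and replaces the others by their average. As $a\to\infty$, the left side of (2) tends to $(m-q)(m-q-1)/m$, which is unbounded in $m$.

On the same ensemble, training with $b=2$ and $q\ge7$ keeps this quantity at most $6/(q-6)$ at every stable point. Small batches thus provide a guarantee that the MLE lacks.

**Comparison with random sketching.** Let $G\in\mathbb R^{m\times q}$ be standard Gaussian, and take $\Phi=S^{1/2}G/\sqrt{q-b-1}$ and $\sigma=0$. If $S\succ0$, then $M_B$ has the spectrum of a scaled inverse Wishart matrix. By the moment formulas in [12], the expected error is finite exactly when $q\ge b+4$, and it then equals
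$$\frac{b(q-1)(q-b-1)}{(q-b)(q-b-3)}-b .$$
This is asymptotic to $b^2/(q-b)$ as $b$ and $q-b$ grow. Our theorems show that the worst stable point has the same threshold, and the same asymptotic error in the range of Theorem 3.2, although it involves no randomness.

### 3.4 Choice of the batch size

The number $b$ counts the design points that share one E-step. It need not be the number processed in one pass through the network. A large batch can be split at random into blocks of size $b$, with a separate E-step for each block. This optimizes (1) with no additional network evaluations.

To obtain error at most $\varepsilon$ on sets of $b$ inputs, it suffices to take $q\ge2b+2+b(b+1)/\varepsilon$. With $q=10$, the value used for regression in [1], a uniform bound requires $b\le6$. This is a worst-case statement, and larger blocks may work well for a particular ensemble.

The upper bounds in Theorems 3.1 and 3.2 also hold when $\sigma$ is frozen at zero, with the same proofs.

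## 4 Application to network students and classification

A small network cannot represent every covariance, so its guarantee must contain an approximation term. Let $H\in\mathbb R^{m\times r}$ contain the last hidden features of any network at the design points. Let $\Phi=HW$, where $W\in\mathbb R^{r\times q}$ is the output layer for the loadings.

For $c$ classes, the multivariate DLF model of [1] has batch covariance
$$\Sigma_B=\Lambda\otimes\Phi_B\Phi_B^\top+\sigma^2I_{bc},\qquad\Lambda=LL^\top .$$
Define $S_B^\mu$, $M_B$ and $F$ as before, using vectorized predictions. Put $\mathcal E=c^{-1}\mathbb E\|M_B-I\|_F^2$ and
$$\mathcal A=\inf_{K\succeq0,\ s\ge0}\ \frac1c\,\mathbb E\Big\|\Sigma_B^{-1/2}\big(S_B^\mu-\Lambda\otimes H_BKH_B^\top-sI\big)\Sigma_B^{-1/2}\Big\|_F^2 .$$
Thus $\mathcal A$ is the smallest error, in the student's own metric, attainable with *unlimited* latent dimension from the learned features, mean and class covariance. The choice $K=WW^\top$, $s=\sigma^2$ shows that $\mathcal A\le\mathcal E$.

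**Theorem 4.1.** *Suppose that $q>4b+4$ and that $(W,\sigma)$ is stable for $F$ when the other parameters are held fixed. Then*
$$\sqrt{\mathcal E}\le\frac{q}{q-4b-4}\sqrt{\mathcal A}+2\sqrt{\frac{b(b+1)}{q-4b-4}} .$$

The hypothesis of stability holds at every local minimizer of the full network objective. Neither the condition on $q$ nor the constants depend on the architecture or the number of classes.

## 5 Conclusion

Taking mini-batches over design points changes what Gaussian distillation estimates. With at least $b+4$ factors, its stable points have uniformly bounded calibration error. With fewer factors, even its global minimizers do not. For large $b$ and $q\gg b$, the stable points attain the best possible worst-case error.

Three questions remain open. First, for $4\le q-b=O(\sqrt b)$ we prove that $\mathcal E^*$ is finite but do not determine its order throughout that range. Second, our results concern stable points on the design set, and they give neither a running time nor a bound at new inputs. Third, the lower bounds use large ensembles with widely varying variances, and the threshold may be lower for restricted classes of teachers.

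# Appendix

## A Proofs of the theoretical results

**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The eigenvalues of $M_B$ are $\lambda_1(B)\ge\dots\ge\lambda_b(B)\ge0$. We put $D_B=M_B-I$, $\delta_k=\lambda_k-1$ and $\tau=\operatorname{tr}D_B$, and often omit $B$.

The $\lambda_k(B)$ are the min–max values of $x^\top S^\mu x/x^\top\Sigma x$ over vectors supported on $B$. They therefore interlace:
$$\lambda_k(B)\ge\lambda_k(R)\ge\lambda_{k+1}(B)\qquad\text{for }R\subset B,\ |R|=b-1.\tag{3}$$

### A.1 Auxiliary lemmas

The first lemma is stated in a form that covers both Sections 3 and 4. Define the bilinear map
$$\Psi(N,P)=\operatorname{tr}(P)N+\operatorname{tr}(N)P+NP+PN.$$

**Lemma A.1.** *Let $\xi$ be a random index with finitely many values, let $A_\xi\in\mathbb R^{b\times r}$ and $T_\xi\succeq0$, and put $\Sigma_\xi=A_\xi WW^\top A_\xi^\top+\sigma^2I$ for $W\in\mathbb R^{r\times q}$. Suppose that $(W,\sigma)$ is stable for $\mathbb E[\log\det\Sigma_\xi+\operatorname{tr}(\Sigma_\xi^{-1}T_\xi)]$. Write*
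$$\tilde A=\Sigma_\xi^{-1/2}A_\xi,\quad M=\Sigma_\xi^{-1/2}T_\xi\Sigma_\xi^{-1/2},\quad D=M-I,\quad P=\tilde AWW^\top\tilde A^\top .$$
*Then $0\preceq P\preceq I$ and*
$$\mathbb E\operatorname{tr}(PD)=0,\qquad\mathbb E\operatorname{tr}D=0,\qquad\mathbb E\operatorname{tr}(\Sigma_\xi^{-1}D)\le0.\tag{4}$$
*For every fixed $K\succeq0$, the matrix $N=\tilde AK\tilde A^\top$ satisfies*
$$2q\,\mathbb E\operatorname{tr}(DN)\le\mathbb E\operatorname{tr}\big[\Psi(N,P)(2M-I)\big].\tag{5}$$
*Moreover, $\Psi$ is positive semidefinite whenever both its arguments are.*

*Proof.* We have $P\succeq0$ and $I-P=\sigma^2\Sigma_\xi^{-1}\succeq0$. Replacing $\Sigma_\xi$ by $\Sigma_\xi^{1/2}(I+X)\Sigma_\xi^{1/2}$ changes the corresponding term of the objective by
$$-\operatorname{tr}(DX)+\tfrac12\operatorname{tr}\big[X^2(2M-I)\big]+O(\|X\|^3).\tag{6}$$

Rescaling $W$ makes $X$ proportional to $P$, which gives the first identity in (4). Changing $\sigma^2$ by $u$ gives $X=u\Sigma_\xi^{-1}$. Hence $\mathbb E\operatorname{tr}(\Sigma_\xi^{-1}D)$ vanishes if $\sigma\neq0$, and it is nonpositive by the second-order condition if $\sigma=0$. In both cases $\mathbb E\operatorname{tr}((I-P)D)=0$. This proves (4).

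Now replace $W$ by $W+tK^{1/2}G$, where $G\in\mathbb R^{r\times q}$ is standard Gaussian. With $V=\tilde AK^{1/2}$ and $U=\tilde AW$,
$$X=tY+t^2VGG^\top V^\top,\qquad Y=VGU^\top+UG^\top V^\top .$$
For a fixed matrix $Q$ of the appropriate size,
$$\mathbb E[GQG^\top]=\operatorname{tr}(Q)I,\qquad\mathbb E[G^\top QG]=\operatorname{tr}(Q)I,\qquad\mathbb E[GQG]=Q^\top .$$
Thus $\mathbb E_G[VGG^\top V^\top]=qN$ and $\mathbb E_G[Y^2]=\Psi(N,P)$.

For each $G$, stability says that the coefficient of $t^2$ in (6) has nonnegative mean over $\xi$. Averaging over $G$ gives (5). Finally, the identity $\Psi(VV^\top,UU^\top)=\mathbb E_G[Y^2]$ holds for arbitrary $V$ and $U$, which proves the last claim. ∎

**Lemma A.2.** *For every $\theta$ in the domain of $F$, we have $\operatorname{Var}\tau\le9\sqrt b\,\mathcal E(\theta)$.*

*Proof.* The case $m=b$ is trivial. If $b\le81$, use $\tau^2\le b\|D\|^2$.

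Otherwise let $\ell=\lceil\sqrt b\rceil\le\frac{10}9\sqrt b$, and define the trimmed trace $T=\sum_{k=\ell+1}^{b-\ell}\delta_k$. By Cauchy–Schwarz, $|\tau-T|\le\sqrt{2\ell}\,\|D\|$.

Obtain $B'$ from $B$ by exchanging a uniform element with a uniform non-element. By (3), $\delta_k(B')\ge\delta_{k+1}(B)$. Telescoping gives
$$T(B)-T(B')\le\delta_{\ell+1}(B)-\delta_{b-\ell+1}(B)\le\frac1\ell\Big(\sum_{k\le\ell}\delta_k(B)-\sum_{k>b-\ell}\delta_k(B)\Big)\le\sqrt{2/\ell}\,\|D_B\| .$$
The exchange walk is reversible and has spectral gap $m/(b(m-b))\ge1/b$ [13]. Hence
$$\operatorname{Var}T\le b\,\mathbb E\big(T(B)-T(B')\big)_+^2\le2b\,\mathcal E/\ell .$$
Therefore $\sqrt{\operatorname{Var}\tau}\le(\sqrt{2\ell}+\sqrt{2b/\ell})\sqrt{\mathcal E}\le3b^{1/4}\sqrt{\mathcal E}$. ∎

**Lemma A.3.** *For $b\ge2$ and every $t$, we have $\mathbb P(\lambda_2>t)\le\mathbb P(\lambda_1>t)^{b/(b-1)}$.*

*Proof.* We may assume that $\mathcal F=\{B:\lambda_2(B)>t\}$ is nonempty. Let $\partial\mathcal F$ be the family of $(b-1)$-subsets of its members. By (3), every batch containing a member of $\partial\mathcal F$ has $\lambda_1>t$. Deleting a uniform element from $B$ therefore shows that
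$$\mathbb P(\lambda_1>t)\ge|\partial\mathcal F|\Big/\binom m{b-1}.$$

Write $|\mathcal F|=\binom xb$ with real $x\in[b,m]$. Lovász's form of the Kruskal–Katona theorem [14] states that $|\partial\mathcal F|\ge\binom x{b-1}$. The numbers $(x-j)/(m-j)$ are nonincreasing in $j$, so
$$\mathbb P(\lambda_1>t)\ge\prod_{j=0}^{b-2}\frac{x-j}{m-j}\ge\Big(\prod_{j=0}^{b-1}\frac{x-j}{m-j}\Big)^{(b-1)/b}=\mathbb P(\lambda_2>t)^{(b-1)/b}.\qquad∎$$

The next lemma is a form of the Welch bound [15].

**Lemma A.4.** *Let $y_1,\dots,y_{m'}$ have norm at most one in a space of dimension $p$. For a uniform ordered pair of distinct indices $(i,j)$,*
$$\mathbb E\langle y_i,y_j\rangle^2\ge\frac{(\mathbb E|y_i|^2)^2}p-\frac1{m'-1}.$$

*Proof.* We have $\sum_{i,j}\langle y_i,y_j\rangle^2=\|\sum_iy_iy_i^\top\|^2\ge(\sum_i|y_i|^2)^2/p$. The diagonal terms contribute at most $m'$. Subtract them and divide by $m'(m'-1)$. ∎

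**The ensemble for the lower bounds.** For $a>1$, take the $2m$ teachers $\pm\sqrt{ma^k}\,e_k$, $k\in[m]$. Their covariance is $S=\operatorname{diag}(a,\dots,a^m)$. For a student with $\mu=\bar f$, put
$$C=S^{-1/2}\Sigma S^{-1/2}=UU^\top+\operatorname{diag}(\nu_1,\dots,\nu_m),\qquad\nu_k=\sigma^2a^{-k},\tag{7}$$
where $U=S^{-1/2}\Phi$. Write $\Omega=C_B^{-1}$, with entries indexed by $B$. It has the same eigenvalues as $M_B$. Hence $\mathcal E=\mathbb E\|\Omega-I\|^2$, and $F$ differs by a constant from
$$F_0(C)=\mathbb E[\log\det C_B+\operatorname{tr}\Omega].$$

Let $\mathcal C_m$ be the set of matrices $C=UU^\top+\nu e_1e_1^\top$ with $U\in\mathbb R^{m\times q}$, $\nu\ge0$ and every $C_B\succ0$.

**Lemma A.5.** *Let $q\ge b$. For each $m\ge b$, there is a minimizer $C^{(m)}$ of $F_0$ over $\mathcal C_m$ whose error $\mathbb E\|\Omega-I\|^2$ is a limit of calibration errors of global minimizers of $F$, along a sequence $a\to\infty$.*

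*Proof.* Fix $U_0$ such that any $b$ of its rows are independent. The matrix $U_0U_0^\top$ has the form (7) for every $a$. Thus $F_0$ is bounded along global minimizers, and their blocks $C_B$ stay in a compact subset of the positive definite cone.

In particular, $U$ and $\nu_1$ are bounded, and $\nu_k\to0$ for $k\ge2$. A subsequence converges to some $C^{(m)}\in\mathcal C_m$. Every member of $\mathcal C_m$ is a limit of matrices (7), obtained by fixing $U$ and $\nu_1$. Continuity of $F_0$ and of the error proves both claims. ∎

We will also use the following formulas. Suppose that $C$ is the Gram matrix of vectors $v_k$, and that $B=R\cup\{i,j\}$ with $|R|=b-2$. Let $w_k$ be the component of $v_k$ orthogonal to $\{v_l:l\in R\}$. Put $x_k=|w_k|^{-2}$, and let $\rho$ be the cosine of the angle between $w_i$ and $w_j$. Inverting the $2\times2$ Schur complement gives
$$\Omega_{ii}=\frac{x_i}{1-\rho^2},\qquad\Omega_{ij}^2=\frac{x_ix_j\rho^2}{(1-\rho^2)^2}.\tag{8}$$
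Whenever $R,i,j$ are random, they come from a uniform ordering of $B$.

### A.2 Proofs

#### Proof of Theorem 3.1

**An inequality for all stable points.** Apply Lemma A.1 with $\xi=B$, with $A_B$ the matrix that selects the rows in $B$, and with $T_B=S_B$ and $K=S$. Then $N=M$.

Put $p=\operatorname{tr}P\le b$ and $\gamma=\operatorname{tr}(PD)$. By (4), $\mathbb E\tau=\mathbb E\gamma=0$. Hence $\mathbb E\operatorname{tr}(DM)=\mathcal E$ and $\mathbb E\|M\|^2=\mathcal E+b$. Using $\operatorname{tr}M=b+\tau$ and $2M^2-M=I+3D+2D^2$, we compute
$$\begin{aligned}\tfrac12\operatorname{tr}\big[\Psi(M,P)(2M-I)\big]&=p\|M\|^2+\gamma\operatorname{tr}M+\operatorname{tr}\big[P(2M^2-M)\big]\\&=p(\|M\|^2+1)+(b+3)\gamma+\tau\gamma+2\operatorname{tr}(PD^2).\end{aligned}$$
Since $\operatorname{tr}(PD^2)\le\|D\|^2$, inequality (5) yields
$$(q-b-2)\,\mathcal E\le b(b+1)+\mathbb E[\tau\gamma].\tag{9}$$
Both $|\tau|$ and $|\gamma|$ are at most $\sum_k|\delta_k|$.

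**The case $q\ge b+4$.** Let $e=\sqrt{\mathcal E}$ and $t_0=b(5b)^{2b-2}$. As $\mathbb E\operatorname{tr}M=b$, Markov's inequality gives $\mathbb P(\lambda_1>t)\le b/t$. By Lemma A.3,
$$\mathbb P(\lambda_2>t)\le(5b)^{-2}\,\mathbb P(\lambda_1>t)\qquad\text{for }t\ge t_0.$$
Integrating against $2t\,dt$ and using $\|\lambda_1\|_{L^2}\le1+e$, we get $\|\lambda_2\|_{L^2}\le t_0+(1+e)/(5b)$. Also, $|\delta_k|\le1+\lambda_2$ for $k\ge2$. Therefore
$$\Big\|\sum_k|\delta_k|\Big\|_{L^2}\le e+(b-1)\Big(1+t_0+\frac{1+e}{5b}\Big)\le\frac65e+bt_0 .$$
Now (9) gives $\sqrt2\,e\le b+1+\frac65e+bt_0$. Since $\sqrt2-\frac65>\frac15$, we conclude that $e\le5(b+1)t_0\le(5b)^{2b}$.

**The case $q<b$.** Fix $m$ and take global minimizers in the setting of (7). By (4), $\mathbb E\operatorname{tr}\Omega=b$, so every batch has $\operatorname{tr}\Omega\le b\binom mb$.

Let $B_0=\{m-b+1,\dots,m\}$. The matrix $U_{B_0}U_{B_0}^\top$ is singular, so the least eigenvalue of $C_{B_0}$ is at most $\nu_{m-b+1}$. Thus $\nu_{m-b+1}\ge1/(b\binom mb)$. As $a\to\infty$, it follows that $\nu_k\to\infty$ for every $k\le m-b$. Hence $\Omega\to0$ on every batch disjoint from $B_0$.

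The other batches have total probability at most $b^2/m$. By Cauchy–Schwarz,
$$(b-o(1))^2\le\frac{b^2}m\,\mathbb E(\operatorname{tr}\Omega)^2\le\frac{b^3}m(\mathcal E+b).$$
So $\liminf_{a\to\infty}\mathcal E\ge m/b-b$, and $m$ is arbitrary.

**The case $b\le q\le b+3$.** Take $C=C^{(m)}$ from Lemma A.5. It suffices to show that $\mathbb E\|\Omega\|^2$ is unbounded in $m$. Suppose instead that it is at most $\beta$ for every $m$. All limits below are as $m\to\infty$.

*Step 1: $Z=\min(\Omega_{ii},\Omega_{jj})$ tends to zero in probability.* This is a weighted version of the classical covering argument for the divergence of Riesz energies.

We condition on $1\notin B$, an event whose probability tends to one. Then (8) applies with the rows of $U$ as the vectors $v_k$. Given $R$, the remaining $m'=m-b+1$ vectors $w_k$ define points in a real projective space of dimension $q-b+1\le4$.

Give this space the metric $\varrho$ equal to the sine of the angle. There is an absolute constant $c_0$ such that, for all $u>0$ and $z\ge1$, a ball of radius $u$ can be partitioned into at most $c_0z^4$ sets of diameter at most $u/z$. By (8),
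$$Z=\min(x_i,x_j)/\varrho_{ij}^2 .$$

Fix $t>0$ and put $\pi_R=\mathbb P(Z\ge t\mid R)$. By symmetry and averaging, there is an index $j$ for which
$$J=\big\{i\ne j:\ x_i\ge x_j,\ \varrho_{ij}\le\sqrt{x_j/t}\big\}$$
has at least $\pi_R(m'-1)/2$ elements. Partition the ball of radius $\sqrt{x_j/t}$ around $j$ as above. Any two distinct elements of $J$ in the same part have $Z\ge z^2t$. By Cauchy–Schwarz, there are at least $|J|^2/(c_0z^4)-|J|$ such ordered pairs. Averaging over $R$ and applying Jensen's inequality gives
$$\mathbb P(Z\ge z^2t)\ge\frac{\mathbb P(Z\ge t)^2}{8c_0z^4}-\frac1{m'} .$$

Suppose that $\mathbb P(Z\ge t)$ stays away from zero along a subsequence. Along it, $\liminf\mathbb P(Z\ge s)\ge c_1/s^2$ for some $c_1>0$ and all $s\ge t$. Fatou's lemma then gives $\mathbb EZ^2=\int_0^\infty2s\,\mathbb P(Z\ge s)\,ds\to\infty$. This contradicts $Z^2\le\|\Omega\|^2$, which proves the claim. We now drop the conditioning.

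*Step 2: the point of largest variance has negligible precision.* Rank the design points by decreasing $C_{kk}$, breaking ties arbitrarily. Let $i^*$ be the first element of $B$ in this ranking. Represent $C$ as the Gram matrix of vectors $v_k$.

For $i=i^*$, we have $|\sum_{j\in B}\Omega_{ij}v_j|^2=(\Omega C_B\Omega)_{ii}=\Omega_{ii}$. Together with $|\Omega_{ij}|\le\sqrt{\Omega_{ii}\Omega_{jj}}$ and $|v_j|\le|v_i|$, the triangle inequality gives
$$\sqrt{\Omega_{ii}}\le\frac1{|v_i|}+\sum_{j\in B\setminus\{i\}}\sqrt{\Omega_{jj}}\le b\max_{j\in B\setminus\{i\}}\sqrt{\Omega_{jj}} .$$
The last step uses $\Omega_{jj}\ge|v_j|^{-2}\ge|v_i|^{-2}$. Consequently
$$\Omega_{i^*i^*}\le b^2\max_{j\ne k}\min(\Omega_{jj},\Omega_{kk}).$$
By Step 1 and a union bound, $\Omega_{i^*i^*}\to0$ in probability. It is bounded in $L^2$, so $\mathbb E\,\Omega_{i^*i^*}\to0$.

*Step 3: this contradicts stationarity.* For any fixed numbers $g_k$, the set $\mathcal C_m$ is invariant under $C_{kl}\mapsto e^{t(g_k+g_l)}C_{kl}$. Differentiating $F_0$ at $t=0$ gives
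$$\mathbb E\sum_{k\in B}g_k\Omega_{kk}=b\bar g,\qquad\bar g=\frac1m\sum_kg_k .$$
Let $r_k\in[m]$ be the position of point $k$ in the ranking. Fix $u>1$ and choose $g_k=\min(m/r_k,u)$, so that $\bar g\to1+\log u$.

A union bound gives $\mathbb P(k\in B,\ k\ne i^*)\le b^2r_k/m^2$. Therefore $\mathbb E\sum_{k\in B\setminus\{i^*\}}g_k^2\le b^2\bar g$. Separating the term $i^*$ and applying Cauchy–Schwarz,
$$b\bar g\le u\,\mathbb E\,\Omega_{i^*i^*}+b\sqrt{\beta\bar g}.$$
By Step 2, this implies $1+\log u\le\beta$, which fails for large $u$. ∎

#### Proof of Theorem 3.2

**Part 1.** Insert $|\tau\gamma|\le(\sum_k|\delta_k|)^2\le b\|D\|^2$ into (9).

**Part 2.** Since $\gamma=\operatorname{tr}(PM)-p$, we have $-b\le\gamma\le b+\tau$. Hence $\tau\gamma\le\tau^2+b|\tau|$, and (9) gives
$$(q-b-2)\,\mathcal E\le\big(\sqrt{b(b+1)}+\|\tau\|_{L^2}\big)^2 .$$
As $\mathbb E\tau=0$, Lemma A.2 gives $\|\tau\|_{L^2}\le3b^{1/4}\sqrt{\mathcal E}$. Take square roots and rearrange.

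**Part 3.** Fix $b$ and $q$, take $C=C^{(m)}$, and let $m\to\infty$. The matrix $C$ is the Gram matrix of vectors $v_k\in\mathbb R^{q+1}$. We first show that optimality keeps the conditional precisions from being much smaller than one.

Let $(i_1,\dots,i_b)$ be a uniform ordering of $B$. Let $h_k$ be the squared distance from $v_{i_k}$ to the span of its predecessors. For $k<b$, let $\rho_k$ be the cosine between the components of $v_{i_k}$ and $v_{i_{k+1}}$ orthogonal to $v_{i_1},\dots,v_{i_{k-1}}$. By exchangeability,
$$\Delta_k:=\mathbb E\log h_k-\mathbb E\log h_{k+1}=-\mathbb E\log(1-\rho_k^2).$$
These components lie in a space of dimension $q+2-k$. Applying Lemma A.4 conditionally to their directions gives
$$\Delta_k\ge\mathbb E\rho_k^2\ge\frac1{q+2-k}-o(1).\tag{10}$$
Put $\omega=1/h_b=\Omega_{i_bi_b}$. Since $\det C_B=\prod_kh_k$ and $\mathbb E\operatorname{tr}\Omega=b\,\mathbb E\omega$,
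$$F_0(C)-b=\sum_{k=1}^{b-1}k\Delta_k+b\,\mathbb E(\omega-1-\log\omega).\tag{11}$$

Compare $C$ with $UU^\top$, where $U$ has independent $\mathcal N(0,1/(d-1))$ entries. This matrix belongs to $\mathcal C_m$ almost surely. For it, $h_k$ has the law of $\chi^2_{q+1-k}/(d-1)$, and $\mathbb E[1/h_b]=1$. Optimality of $C$ and Jensen's inequality give
$$\begin{aligned}F_0(C)-b\le\sum_{k=1}^b\log\frac{q+1-k}{d-1}&=b\log\frac{d+1}{d-1}+\sum_{k=1}^{b-1}k\log\frac{q+1-k}{q-k}\\&\le\frac{2b}{d-1}+\sum_{k=1}^{b-1}\frac k{q-k}.\end{aligned}$$
Bounding $k$ by $b$ and telescoping shows that $\sum_{k<b}k\big(\frac1{q-k}-\frac1{q+2-k}\big)\le\frac{2b}{d-1}$. Combining these estimates with (10) and (11),
$$(b-1)\Big(\Delta_{b-1}-\frac1{d+3}\Big)+b\,\mathbb E(\omega-1-\log\omega)\le\frac{4b}{d-1}+o(1).$$
The first term is at least $-o(1)$, and $\omega-1-\log\omega\ge\frac12(1-\omega)_+^2$. It follows that
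$$\mathbb E\rho_{b-1}^2\le\frac9{d-1}+o(1),\qquad\mathbb E(1-\omega)_+\le\sqrt{\frac8{d-1}}+o(1).$$

Now apply (8) with $i=i_b$ and $j=i_{b-1}$. We have $x_i=\omega(1-\rho_{b-1}^2)$, so $\min(x_i,1)\ge1-(1-\omega)_+-\rho_{b-1}^2$. Hence
$$\mathbb E\min(x_i,1)\ge1-\eta_d-o(1).$$
Put $y_k=\sqrt{\min(x_k,1)}\,w_k/|w_k|$. These vectors lie in dimension $d+3$, and $\Omega_{ij}^2\ge\langle y_i,y_j\rangle^2$ by (8). Lemma A.4, applied given $R$, and Jensen's inequality yield
$$\mathbb E\|\Omega-I\|^2\ge b(b-1)\,\mathbb E\,\Omega_{ij}^2\ge(1-\eta_d)_+^2\frac{b(b-1)}{d+3}-o(1).$$
Lemma A.5 transfers this bound to global minimizers of $F$. The asymptotic formula follows from Parts 2 and 3. ∎

#### Proof of Theorem 3.3

Consider any student in the setting of (7), and let $u_k$ be the rows of $U$. Given $R$, the Schur complement of $C_R$ in $C$ has entries $\langle w_k,w_l\rangle+\nu_k\mathbf 1\{k=l\}$, where now
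$$w_k=(I-U_R^\top C_R^{-1}U_R)^{1/2}u_k\in\mathbb R^q .$$
The square root exists because $C_R\succeq U_RU_R^\top$. Put $x_k=1/(|w_k|^2+\nu_k)$.

The $\{i,j\}$ block $\Omega'$ of $\Omega$ is the inverse of the corresponding block of this Schur complement. Hence
$$|\Omega_{ij}|\ge|\langle x_iw_i,x_jw_j\rangle|,$$
and $x_i$ lies between the two eigenvalues of $\Omega'$. The latter fact gives
$$\mathbb E(x_i-1)^2\le\mathbb E\|\Omega'-I\|^2\le2\mathcal E/b .$$

Let $y_k=x_kw_k/\max(1,|x_kw_k|)$, so that $|y_k|^2=\min(1,x_k-\nu_kx_k^2)$. At most one index has $\nu_k\in(a^{-1/2},a^{1/2})$. Every other index satisfies
$$|y_k|^2\ge1-|x_k-1|-4a^{-1/2}.$$
Indeed, the right side is nonpositive if $x_k\ge2$. It is also nonpositive if $\nu_k\ge a^{1/2}$, since then $x_k\le a^{-1/2}$. In the remaining case, $\nu_kx_k^2\le4a^{-1/2}$.

Lemma A.4 and Jensen's inequality now give
$$\frac{\mathcal E}{b(b-1)}\ge\mathbb E\,\Omega_{ij}^2\ge\frac1q\Big(1-\sqrt{2\mathcal E/b}-4a^{-1/2}-\frac1m\Big)_+^2-\frac1{m-b+1}.$$
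Taking square roots, we obtain
$$\sqrt{\mathcal E}\;\frac{\sqrt q+\sqrt{2(b-1)}}{\sqrt{b(b-1)}}\ge1-4a^{-1/2}-\frac1m-\sqrt{\frac q{m-b+1}} .$$
The right side does not depend on the student, and it tends to one as $a,m\to\infty$. ∎

#### Proof of Theorem 4.1

Rotate the class coordinates so that $\Lambda$ is diagonal. This leaves $F$, $\mathcal E$ and $\mathcal A$ unchanged. The matrix $\Sigma_B$ is then block diagonal, with blocks $\Lambda_{kk}H_BWW^\top H_B^\top+\sigma^2I$.

Thus $F/c$ has the form required by Lemma A.1. We take $\xi=(B,k)$ with $k$ uniform on $[c]$, $A_\xi=\sqrt{\Lambda_{kk}}\,H_B$, and $T_\xi$ the $k$th diagonal block of $S_B^\mu$. Below, $M,D,P,N$ are the $b\times b$ matrices of that lemma.

**Diagonal blocks.** Fix $K\succeq0$ and $s\ge0$. Put
$$N'=N+s\Sigma_\xi^{-1},\qquad e_0=\|D\|_{L^2},\qquad\alpha_0=\|M-N'\|_{L^2}.$$
By (4), $\|M\|_{L^2}^2=e_0^2+b$ and
$$\mathbb E\operatorname{tr}(DN)\ge\mathbb E\operatorname{tr}(DN')\ge e_0^2-\alpha_0e_0 .$$
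Bilinearity and positivity of $\Psi$ give
$$0\preceq\Psi(N,P)\preceq\Psi(N',I)=(b+2)N'+\operatorname{tr}(N')I.$$
Since $M\succeq0$, it follows that
$$\operatorname{tr}\big[\Psi(N,P)(2M-I)\big]\le2\operatorname{tr}\big[\Psi(N',I)M\big]\le2(2b+2)\|N'\|\,\|M\| .$$

Let $\kappa=(4b+4)/q<1$. If $e_0>\alpha_0$, then $\|N'\|_{L^2}\le2\sqrt{e_0^2+b}$, and (5) gives $e_0^2-\alpha_0e_0\le\kappa(e_0^2+b)$. Solving this inequality,
$$e_0\le\frac{\alpha_0}{1-\kappa}+\sqrt{\frac{\kappa b}{1-\kappa}} .$$
The same bound is trivial if $e_0\le\alpha_0$.

**Off-diagonal blocks.** The matrix $\Lambda\otimes H_BKH_B^\top+sI$ is block diagonal. Hence $M_B-I$ and the matrix inside the norm defining $\mathcal A$ have the same off-diagonal blocks. Let $\alpha_1^2$ be their total expected squared norm, divided by $c$. By the triangle inequality in $\mathbb R^2$,
$$\sqrt{\mathcal E}=\sqrt{e_0^2+\alpha_1^2}\le\frac{\sqrt{\alpha_0^2+\alpha_1^2}}{1-\kappa}+\sqrt{\frac{\kappa b}{1-\kappa}} .$$
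The infimum of $\alpha_0^2+\alpha_1^2$ over $K$ and $s$ is $\mathcal A$. Substituting the value of $\kappa$ gives the stated bound. ∎
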